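# Memory of Critical Observers for Petri Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system is critically observable if its observations always determine whether its current state is critical. Masopust studied the complexity of verifying this property for automata and labeled Petri nets. We ask how much memory a deterministic online observer needs once the property holds. Roughly, a net has *order* $r$ if the best observers use $r\log_2 n$ bits for $n$ events. For critically observable nets, we show that (i) the existence of a finite-state observer does not depend on the labeling, (ii) for semilinear critical sets, either there is a finite-state observer or the order is at least one, (iii) every rational $r\ge1$, as well as infinity, is the order of a net with a single critical marking, and every rational $r\ge2$ is the order of a fully observed net with a downward-closed critical set, and (iv) in both settings of (iii), it is undecidable whether the order is at most a given integer.

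## I. Introduction

A safety monitor reads the events reported by a plant and signals whether the plant is in a critical state. Critical observability is the requirement that the events contain enough information for this task. The notion is due to De Santis et al. [7], and Pola et al. [18] designed the corresponding monitors, called *critical observers*, for networks of finite automata. Masopust [17] extended the notion to labeled Petri nets. He proved that it is undecidable in general, and decidable for finite and co-finite critical sets. Cong et al. [5] studied its verification and enforcement by means of basis markings.

For finite automata, a successful verification also provides a finite observer, by the subset construction. For unbounded nets, it only guarantees that the complete history of observations suffices. We investigate how much of the history has to be remembered. The question is a discrete counterpart of asking for the minimal order of an observer of a linear system, and it does not seem to have been considered before.

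The closest results concern finite memory. Czerwiński et al. [6] showed that disjoint coverability languages can be separated by a regular language. Keskin and Meyer [15] showed that regular separability of Petri net reachability languages is decidable. Their theorem decides whether a finite-state observer exists for a semilinear critical set, but it does not give the cost of an observer when the answer is negative. For a single language, the growth of the number of states has been studied under the name of automaticity [14], [19]. Our setting differs in that an observer may behave arbitrarily on words that the net cannot generate. Restrictions on the input are known to help in streaming algorithms [13], and our constructions depend on them.

We measure an observer by the number of states it reaches on observations of length at most $n$. The *order* is the infimum of the exponents of this growth. A counter with values up to $n$ contributes one to the exponent, and so one might expect the order to be an integer that counts the counters worth keeping.

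We first show that this expectation is right at the bottom of the scale. For semilinear critical sets, either finitely many states suffice or every observer needs $\Omega(n)$ states. Which case occurs is the same for all labelings under which the net is critically observable. Thus, additional sensors never turn an infinite memory into a finite one.

Above one, the expectation fails. With a single critical marking, every rational order $r\ge1$ occurs, and some nets need $2^n$ states. This determines all rational orders for semilinear critical sets. Fractional orders occur even if every transition is observed. For instance, there is a fully observed net whose optimal observer has $\Theta(n^{5/2})$ states. The reason is that future events reveal information about the present marking, which turns the design of an observer into an index coding problem [2].

Finally, we show that it is undecidable whether the order is at most a given integer. This holds for fully observed nets with downward-closed critical sets, where critical observability is trivial. It also holds for a single critical marking, where critical observability is decidable. We reduce from the recognition of almost entropic matroids, shown undecidable by Yashfe [20].

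## II. Preliminaries and Definitions

We use the notation of [17]. A *labeled Petri net* $G=(N,M_0,\Sigma,\ell)$ consists of a Petri net $N$ with places $P$ and transitions $T$, an initial marking $M_0\in\mathbb N^P$, and a labeling $\ell\colon T\to\Sigma\cup\{\varepsilon\}$. We write $R(G)$ for the set of reachable markings and $L(G)$ for the set of *observations*, that is, labels of firing sequences from $M_0$. The net is *fully observed* if $\ell$ is the identity on $T$.

**Definition 1.** The net $G$ is *critically observable* with respect to $C\subseteq\mathbb N^P$ if there is a function $f\colon L(G)\to\{0,1\}$ such that, whenever $M_0\xrightarrow{\sigma}M$, we have $f(\ell(\sigma))=1$ iff $M\in C$. We call $f(w)$ the *verdict* of $w$.

A fully observed net is critically observable with respect to every set.

**Definition 2.** An *observer* for a critically observable net is a deterministic machine $O=(Q,\delta,q_0,o)$ with a countable state set $Q$ and an output map $o\colon Q\to\{0,1\}$ such that $o(\delta(q_0,w))=f(w)$ for all $w\in L(G)$. Its *growth* is
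$$g_O(n)=|\{\delta(q_0,w)\mid w\in L(G),\ |w|\le n\}|.$$
The *order* of $G$ with respect to $C$ is
$$\operatorname{ord}(G,C)=\inf_O\ \limsup_{n\to\infty}\frac{\log g_O(n)}{\log n}\in[0,\infty].$$

Observations $u$ and $u'$ *conflict* if there is a word $v$ such that $uv,u'v\in L(G)$ and $f(uv)\ne f(u'v)$. Conflicting observations lead every observer to different states. Replacing $C$ by its complement only exchanges the outputs. Hence our results for finite and downward-closed sets also apply to co-finite and upward-closed sets, respectively.

A subset of $\mathbb N^P$ is *linear* if it has the form $b+\mathbb Nv_1+\dots+\mathbb Nv_k$, and *semilinear* if it is a finite union of linear sets. The semilinear sets are those definable in Presburger arithmetic [8], or equivalently by Boolean combinations of linear inequalities and congruences. They include the finite and the downward-closed sets.

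A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence $x_1,x_2,\dots$ has $x_i\le x_j$ for some $i<j$. We use Dickson's and Higman's lemmas [11] and two standard facts. First, every wqo is a finite union of *ideals*, that is, of directed downward-closed sets. Second, a directed set covered by finitely many downward-closed sets is contained in one of them.

Our nets have *mode* places that together hold exactly one token. A transition *in mode* $q$ has a self-loop on $q$. All other places are initially empty, and the name of a place also denotes its number of tokens. A marking passes the *test* $(q,Z)$ if the places of $Z$ and all mode places other than $q$ are empty. The markings that pass at least one of finitely many tests form a downward-closed set.

## III. Finite-State Observers

In this section, $G$ is critically observable with respect to $C$. Unobservable transitions are allowed without restriction.

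### A. Independence of the Labeling

For $u,u'\in L(G)$, we write $u\sqsubseteq u'$ if every $v$ with $uv\in L(G)$ satisfies $u'v\in L(G)$ and $f(uv)=f(u'v)$. The next lemma uses ideals as states, an idea taken from [6].

**Lemma 3.** *If $\sqsubseteq$ is a wqo on $L(G)$, then there is a finite-state observer.*

*Proof:* Take finitely many ideals covering $L(G)$ as the states, and start in one that contains $\varepsilon$. Two words of an ideal have a common upper bound, and hence the same verdict. This verdict is the output of the ideal.

For an ideal $I$ and $a\in\Sigma$, consider $Ia\cap L(G)$. If it contains $ua$ and $u'a$, and $u''\in I$ is above $u$ and $u'$, then $u''a$ belongs to $L(G)$ and is above both $ua$ and $u'a$. The set is therefore empty or directed, and we let $\delta(I,a)$ be a state containing it. By induction, every observation belongs to the state to which it leads. ∎

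For markings, we write $M\preceq M'$ if $M\le M'$ and every transition sequence enabled in $M$ leads from $M$ into $C$ iff it leads from $M'$ into $C$. This quasi-order does not refer to the labeling.

**Theorem 4.** *Let $G$ be critically observable with respect to an arbitrary set $C$. There is a finite-state observer iff $\preceq$ is a wqo on $R(G)$. In particular, the answer is the same for all labelings under which the net is critically observable.*

*Proof:* Assume that there is a finite-state observer, and let $M_0\xrightarrow{\rho_i}M_i$ for $i\ge1$. There are $i<j$ such that $M_i\le M_j$ and the words $\ell(\rho_i)$ and $\ell(\rho_j)$ lead to the same state. Then $M_i\preceq M_j$.

Conversely, assume that $\preceq$ is a wqo on $R(G)$. In the fully observed version of $G$, two firing sequences are related by $\sqsubseteq$ whenever their final markings are related by $\preceq$. By Lemma 3, this version has an observer $A$ with a finite state set $Q$.

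Order $\mathbb N^P\times Q$ componentwise, with equality on $Q$. For $u\in L(G)$, let $D(u)$ be the downward closure of the set of pairs $(M,q)$ such that some firing sequence labeled $u$ leads the net to $M$ and $A$ to $q$.

We claim that $D(u)\subseteq D(u')$ implies $u\sqsubseteq u'$. Indeed, let $\rho\sigma$ be a firing sequence with $\ell(\rho)=u$ and $\ell(\sigma)=v$. Some $\rho'$ labeled $u'$ reaches the same state of $A$ as $\rho$, and a marking at least as large. Then $\rho'\sigma$ is a firing sequence, and $A$ gives it the same output as $\rho\sigma$. Hence $u'v\in L(G)$ and $f(u'v)=f(uv)$.

Every downward-closed subset of $\mathbb N^P\times Q$ consists of the points below finitely many elements of $(\mathbb N\cup\{\omega\})^P\times Q$. By Higman's lemma, inclusion is a wqo on these subsets. Thus $\sqsubseteq$ is a wqo, and Lemma 3 applies. ∎

The step from $A$ to an observer for $G$ can also be seen as an instance of the separability theorem of [6].

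### B. A Gap above Finite Memory

An infinite machine that must be correct on all words reaches a new state at every length. This argument does not apply to observers, because a transition leaving an old state may become feasible only after a much longer observation. For semilinear sets, we nevertheless obtain a linear bound.

**Theorem 5.** *Let $G$ be critically observable with respect to a semilinear set $C$. Either there is a finite-state observer, or every observer has growth $\Omega(n)$.*

*Proof:* Define $C$ by a Boolean combination of inequalities $\varphi(x)\ge c$, where the $\varphi$ are integer linear forms, and of congruences modulo a common number $\mu$. Assume that there is no finite-state observer. By Theorem 4, there are reachable markings $M_1,M_2,\dots$ with $M_i\not\preceq M_j$ for all $i<j$. Passing to a subsequence, we may assume that they are increasing and congruent modulo $\mu$, and that each sequence $(\varphi(M_i))_i$ is constant or strictly monotone.

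In the definition of $C$, replace $\varphi(x)\ge c$ by *true* if $(\varphi(M_i))_i$ increases and by *false* if it decreases. Let $C^\infty$ be the resulting set, and let $B$ be the symmetric difference of $C$ and $C^\infty$. For all $i<j$, the vector $\Delta=M_j-M_i$ has the following properties for every $x\in\mathbb N^P$:

- (a) $x\in C^\infty$ iff $x+\Delta\in C^\infty$;
- (b) $x+t\Delta\notin B$ for all sufficiently large $t$.

Since $M_i\not\preceq M_j$, some sequence leads from $M_i$ and $M_j$ to two markings exactly one of which is in $C$. By (a), one of the two is in $B$. Consequently, $B$ is reachable from all but at most one of the $M_i$. We discard the exception and choose runs
$$M_0\xrightarrow{\rho_i}M_i\xrightarrow{\sigma_i}x_i\in B.$$
As $B$ is semilinear, we may pass to a subsequence in which all $x_i$ lie in one linear subset of $B$ and have nondecreasing vectors of coefficients. Then $x_i\le x_j$ and $x_i+\mathbb N(x_j-x_i)\subseteq B$ for $i<j$.

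We now use the embedding of runs of Jančar [12] and Leroux [16]. Encode a run $c_0\xrightarrow{t_1}\cdots\xrightarrow{t_s}c_s$ by the word $(c_0,t_1)\cdots(c_{s-1},t_s)$. By Higman's lemma, there are $i<j$ such that the runs of $\rho_i$ and $\sigma_i$ embed into those of $\rho_j$ and $\sigma_j$, respectively. Fix these indices and let $\Delta=M_j-M_i$.

If the run of $\rho_i$ is written as above, then $\rho_j=w_0t_1w_1\cdots t_sw_s$, where $w_l$ leads from $c_l+e_l$ to $c_l+e_{l+1}$ for some $e_l\in\mathbb N^P$ with $e_0=0$ and $e_{s+1}=\Delta$. By monotonicity, $w_l^k$ leads from $c_l+ke_l$ to $c_l+ke_{l+1}$. Let $\rho^{(k)}=w_0^kt_1w_1^k\cdots t_sw_s^k$. Define $\sigma^{(k)}$ in the same way, the first and last offsets now being $\Delta$ and $x_j-x_i$. For every $k\ge0$, we obtain
$$M_0\xrightarrow{\rho^{(k)}}M_i+k\Delta\xrightarrow{\sigma^{(k)}}y_k,\qquad y_k=x_i+k(x_j-x_i)\in B.$$

By (b), there is a largest $t=t(k)\ge0$ with $y_k+t\Delta\in B$. The set $H=\{k+t(k)\mid k\in\mathbb N\}$ is infinite and Presburger definable, and hence it contains an infinite arithmetic progression.

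Let $h=k+t(k)\in H$ and $h'>h$. The sequence $\sigma^{(k)}$ is enabled in both $M_i+h\Delta$ and $M_i+h'\Delta$. By the maximality of $t(k)$, it leads from the former into $B$ and from the latter to a marking outside $B$. The two resulting markings agree on $C^\infty$ by (a), and so they disagree on $C$. Therefore, the observations $\ell(\rho^{(h)})$, $h\in H$, conflict pairwise. Since $|\rho^{(h)}|\le(h+1)|\rho_j|$, there are $\Omega(n)$ of them of length at most $n$. ∎

For finite critical sets, the criterion takes a simple form.

**Corollary 6.** *Let $G$ be critically observable with respect to a finite set $C$. There is a finite-state observer iff $C$ is reachable from only finitely many markings of $R(G)$. If $G$ is fully observed, its order is $0$ in this case and $1$ otherwise.*

*Proof:* Let $\mu$ exceed the total number of tokens of every marking of $C$, and let $U$ be the set of reachable markings from which $C$ is reachable. On $R(G)\setminus U$, the relations $\preceq$ and $\le$ coincide. Hence $\preceq$ is a wqo if $U$ is finite. If $U$ is infinite, it contains an infinite increasing chain whose token totals differ by at least $\mu$. A sequence that leads one member into $C$ leads every later member outside $C$, and so $\preceq$ is not a wqo. The first claim follows from Theorem 4.

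Under full observation, it suffices to store the total number of tokens and the marking modulo $\mu$. This takes $O(n)$ states, and Theorem 5 gives the matching lower bound. ∎

## IV. Infinite-State Observers

### A. Fully Observed Nets

In index coding [2], a sender compresses several values for receivers that each have some side information about them. Optimal rates are often fractional, as in the cyclic examples of Blasiak et al. [3]. In the following net, the memory of the observer plays the role of the compressed message. The side information comes later, from the fact that certain transitions were able to fire.

**Theorem 7.** *For every rational $r\ge2$, there are a fully observed net and a downward-closed critical set for which some observer has growth $O(n^r)$ and every observer has growth $\Omega(n^r)$.*

*Proof:* Write $r=1+a/b$ with $a\ge b\ge1$ and $a\ge3$. Indices range over $\mathbb Z_a$, and $W_i=\{i,\dots,i+b-1\}$. The net has a place $m$ and places $z_j,\bar z_j,p_j,\bar p_j$ for every $j$. It starts in mode *grow*, may switch to mode *load*, and may then switch to a mode $*$ or to a mode $i\in\mathbb Z_a$. The remaining transitions are as follows.

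- In mode *grow*, one transition adds a token to $m$ and to all $\bar z_j,p_j,\bar p_j$.
- In mode *load*, transition $t_j$ moves one token from $\bar z_j$ to $z_j$, one from $\bar p_j$ to $p_j$, and one from $p_{j-1}$ to $\bar p_{j-1}$.
- In mode $*$, one transition removes a token from $m$.
- In mode $i$, there is a reverse of $t_j$ for every $j\in W_i$. A further transition $s_i$ removes a token from $m$ and from all $p_j,\bar p_j$ with $j=i,\dots,i+b-2$.

The critical set is given by the tests $(*,\{m\})$ and $(i,\{m,z_i\})$.

We always have $p_j-\bar p_j=2(z_j-z_{j+1})$. Until a token is removed from $m$, we also have $p_j+\bar p_j=2m$ and $z_j+\bar z_j=m$. During this time, the places thus restrict $z$ exactly to $\{0,\dots,m\}^a$. In mode $i$, the equation $p_j+\bar p_j=2m$ remains valid for $j=i,\dots,i+b-2$. Hence, if $m=0$ in mode $i$, then all $z_j$ with $j\in W_i$ are equal.

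For the upper bound, the observer stores the mode and $m$. On entering *load*, it records the least $e\ge0$ with $2^e>m$. Assign distinct primes to the indices, and let $n_j$ be the least power of the prime of $j$ that is at least $2^{e/b}$. From then on, the observer also maintains $z_j\bmod n_j$ for all $j$.

These residues are needed only in a mode $i$ with $m=0$. The common value of the $z_j$, $j\in W_i$, is then smaller than $2^e\le\prod_{j\in W_i}n_j$. It is therefore zero iff all its stored residues are zero. For each $e$ there are $O(2^e2^{ea/b})$ states. Summing over $2^e\le2n$ gives $O(n^r)$.

For the lower bound, consider observations that produce $m$ and then load a vector $z\in\{0,\dots,m\}^a$. Their length is at most $(a+1)m+1$. Two of them with different values of $m$ conflict: enter mode $*$ and remove the smaller number of tokens.

Fix $m$, and assume that $z'_j-z_j$ has the same positive value for all $j\in W_i$. Enter mode $i$, fire the reverse of $t_j$ exactly $z_j$ times for each $j\in W_i$, and fire $s_i$ exactly $m$ times. This is possible after both $z$ and $z'$, and the result is critical only after $z$. The two observations thus conflict.

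Let $A$ be a set of vectors $z$ leading to the same state. By the above, an element of its projection $A_{W_i}$ is determined by its $b-1$ consecutive differences, and so $|A_{W_i}|\le(2m+1)^{b-1}$. Every index lies in $W_i$ for exactly $b$ values of $i$. Shearer's inequality [4] therefore gives
$$|A|^b\le\prod_i|A_{W_i}|\le(2m+1)^{a(b-1)}.$$
Hence the value $m$ accounts for at least $(m+1)^a/(2m+1)^{a-a/b}=\Omega(m^{a/b})$ states. Summing over $m\le(n-1)/(a+1)$ gives $\Omega(n^r)$. ∎

### B. A Single Critical Marking

By Corollary 6, a fully observed net with one critical marking has order at most one. We now show that the situation changes if transitions may share labels.

A *blind counter automaton* [10] is a nondeterministic finite automaton without $\varepsilon$-transitions whose transitions carry vectors of $\mathbb Z^d$. It accepts a word if some path with this label leads from the initial state to an accepting state and has sum zero.

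On nonempty words, such automata can check any regular condition combined with a Boolean combination of linear inequalities on the numbers of letters. Indeed, to check $\sum_ia_in_i\ge c$, a counter adds $a_i$ on the $i$th letter of the alphabet and subtracts $c$ in the first step. In every step, it may further subtract any amount between $0$ and $|c|+\max_i|a_i|$. Conjunctions use separate counters, and disjunctions use nondeterminism.

A *layered separator* of disjoint languages $K_0,K_1\subseteq\Gamma^+$ is a deterministic machine that outputs $i$ on the words of $K_i$, and in which words of different lengths lead to different states. Its growth counts the states reached by all words of length at most $n$.

**Lemma 8.** *From blind counter automata for disjoint $K_0,K_1\subseteq\Gamma^+$, one can construct a net without unobservable transitions that is critically observable with respect to a single marking and has the following properties. Every observer yields a layered separator of no greater growth, and every layered separator of growth $g$ yields an observer of growth $O(g)$.*

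*Proof:* Join the two automata at a fresh initial state. Add a nonaccepting sink, so that every word has a path. The states become modes. The net has three more modes $q^0,q^1,q^*$, two places $p_j,\bar p_j$ for each counter, and a place *pool*.

Choose an integer $\lambda\ge1$ such that $\|e\|_1\le2\lambda$ for all vectors $e$ on transitions. An automaton transition with vector $e$ becomes a net transition with the same label and the corresponding change of mode. It adds $\max(e_j,0)$ tokens to $p_j$, adds $\max(-e_j,0)$ tokens to $\bar p_j$, and adds $2\lambda-\|e\|_1$ tokens to the pool. There are three new labels.

- Label $\mathsf{end}$ leads from the accepting states of the automaton for $K_i$ to $q^i$.
- Label $\mathsf{len}$ leads from every automaton state to $q^*$, and from $q^*$ to $q^1$.
- Label $\mathsf{pop}$ removes two tokens from the non-mode places. In mode $q^*$, these are any two tokens. In modes $q^0$ and $q^1$, they are two tokens of the pool, or one token of $p_j$ and one of $\bar p_j$ for some $j$.

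The critical marking has one token in $q^1$ and no other token.

The observation determines the number $\tau$ of tokens in the non-mode places. If $\tau>0$, no consistent marking is critical. If the observation is empty or contains $\mathsf{len}$, it also determines the mode. The only remaining observations with $\tau=0$ are the words $w\,\mathsf{end}\,\mathsf{pop}^{\lambda|w|}$ with $w\in\Gamma^+$. A run on such a word that ends in $q^i$ has put equally many tokens into $p_j$ and $\bar p_j$ for all $j$, and hence $w\in K_i$. Conversely, every $w\in K_i$ has such a run, because an accepting path leaves an even number of tokens in the pool. Since $K_0$ and $K_1$ are disjoint, the net is critically observable.

Every word of $\Gamma^*$ is an observation. Words $w,w'\in\Gamma^*$ with $|w|<|w'|$ conflict, as witnessed by $\mathsf{len}\,\mathsf{pop}^{\lambda|w|}\,\mathsf{len}$. The state of an observer after $w$ therefore determines $|w|$, and hence also its output after the continuation $\mathsf{end}\,\mathsf{pop}^{\lambda|w|}$. With this output, the observer restricted to $\Gamma$ is a layered separator.

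In the other direction, run a layered separator, with output $0$, until the first new label appears. From then on, it suffices to store $\tau$, the answer of the separator, and the numbers of occurrences of $\mathsf{end}$ and $\mathsf{len}$. This adds $O(n)$ states, and $g(n)>n$. ∎

**Theorem 9.** *For every rational $r\ge1$, there is a net without unobservable transitions that is critically observable with respect to a single marking and has order $r$. There is also such a net for which every observer has growth at least $2^n$.*

*Proof:* For the last claim, let $K_i$ consist of the words $w\#^j$ such that $w\in\{0,1\}^+$ and the $j$th letter of $w$ is $i$. One blind counter compares $j$ with a guessed position. A separator must distinguish all binary words of length $n$, and Lemma 8 applies.

For $r=1$, take one place with a transition that adds a token and a transition that removes one. Let the net be fully observed and $C=\{0\}$, and apply Corollary 6.

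Now let $r=1+a/b$ with $a,b\ge1$. Consider words made of nonempty blocks, each a power of its own letter, in the following order:

1. a block of length $m$;
2. for $k=1,\dots,a$, a group of $b$ blocks of lengths $x_{k,1},\dots,x_{k,b}\le m$;
3. one letter naming an index $k$, followed by $b$ blocks of lengths $y_1,\dots,y_b$.

Put $x_{k,0}=1$. With $k$ denoting the named index, such a word belongs to
$$K_1\ \text{ if }\ y_l=x_{k,l}\ \text{ for all }l,\qquad K_0\ \text{ if }\ y_l\ge x_{k,l}+3x_{k,l-1}\ \text{ for all }l.$$
These are disjoint blind counter languages. We show that a layered separator needs $\Omega(t^{a/b})$ states for the words of length $t$, and that $t^{a/b}(\log t)^{O(1)}$ states suffice. Summing over $t\le n$ and applying Lemma 8 then gives order $r$.

For the lower bound, choose for each $k$ a positive multiple $i_k$ of three with $i_k^b\le t/(ab+1)$. Let $x_{k,l}=i_k^l$ and $m=t-\sum_{k,\,l\ge1}x_{k,l}$. Then $x_{k,l}\le m$, and we obtain $\Omega(t^{a/b})$ prefixes of length $t$. Given two of them with $i_k<i'_k$, append the name of $k$ and blocks of lengths $y_l=(i'_k)^l$. The second word is in $K_1$. The first is in $K_0$, because $(i+3)^l\ge i^l+3i^{l-1}$. All these prefixes thus lead to different states.

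For the upper bound, the separator stores the current position $t$ in the word and checks the order of the blocks in its finite control. For a block of length $x$ and a power of two $s$, let $\nu_s$ be the number of positions of the word that lie in the block and are divisible by $s$. Then
$$\lfloor x/s\rfloor\le\nu_s\le\lfloor x/s\rfloor+1.\tag{1}$$
While reading a block, the separator maintains $\min(\nu_s,2)$ for all $s$. This sequence is nonincreasing in $s$, and so it has $O(\log^2t)$ possible values. At the end of the block, the separator records the largest $s$ with $\nu_s\ge2$, or $1$ if $x=1$. Call this number $\hat x$. We have $\hat x\le x<4\hat x$, the second inequality by (1). We put $\hat x_{k,0}=1$.

In block $(k,l)$, the separator also counts $\nu_s$ exactly for $s=\hat x_{k,l-1}$. It abandons the count if it exceeds $\Lambda=4(4\hat m)^{1/b}+1$. For the first block of group $k$ whose count is not abandoned, it keeps $l$ and the count, and it makes no further exact counts in that group.

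On words of $K_0\cup K_1$, such a block exists. Indeed, the $b$ ratios $x_{k,l}/x_{k,l-1}$ have product $x_{k,b}<4\hat m$. One of them is thus at most $(4\hat m)^{1/b}$, and for this block $\nu_s\le4x_{k,l}/x_{k,l-1}+1\le\Lambda$.

After $k$ is named, let $l$ and $s$ be the values belonging to the count kept for group $k$. In the block of length $y_l$, the separator decreases this count at every position divisible by $s$, stopping at $-2$. By (1), the result is at least $-1$ if $y_l=x_{k,l}$, and it is $-2$ if $y_l\ge x_{k,l}+3s$. Since $s\le x_{k,l-1}$, this separates $K_1$ from $K_0$.

Besides $t$, the separator stores at most $a$ counts with $O(t^{1/b})$ values each, and further data with $(\log t)^{O(1)}$ values. ∎

Together with Theorem 5, this determines the rational orders.

**Corollary 10.** *A rational number $r$ is the order of a net that is critically observable with respect to a semilinear set iff $r=0$ or $r\ge1$.* ∎

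Theorem 4 does not extend from finiteness to the order, since every net of Theorem 9 has order one when fully observed. We do not know whether a fully observed net with a semilinear critical set can have an order strictly between one and two.

### C. Deciding the Order

Consider a matroid on $\{1,\dots,d\}$ with rank function $\operatorname{rk}$ and rank $\kappa$. It is *almost entropic* if, for every $\eta>0$, there are random variables $X_1,\dots,X_d$ on a finite probability space whose joint entropies satisfy $|H(X_S)-\operatorname{rk}(S)|<\eta$ for all $S$. The limits of entropy functions form a convex cone [21], and so the entropies may also be scaled by a positive factor depending on $\eta$. Yashfe [20] proved that it is undecidable whether a given finite matroid is almost entropic.

A *dependency* is a pair $(S,i)$ with $i\notin S$ and $\operatorname{rk}(S\cup\{i\})=\operatorname{rk}(S)$. A *code* is a subset of $\mathbb Z_q^d$ in which, for every dependency $(S,i)$, any two vectors that agree on $S$ also agree at $i$. Let $\alpha(q)$ be the maximal size of a code. The function $\alpha$ is nondecreasing, and products of codes show that $\alpha(qq')\ge\alpha(q)\alpha(q')$. Hence
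$$\gamma=\lim_{q\to\infty}\log_q\alpha(q)=\sup_{q\ge2}\log_q\alpha(q)$$
exists. A vector of a code is determined by its entries on a basis, and so $\gamma\le\kappa$.

The next lemma is a variant of the known correspondence between entropy and functional dependencies; see Gogacz and Toruńczyk [9]. We include a proof because the random variables satisfy the dependencies only approximately.

**Lemma 11.** *The matroid is almost entropic iff $\gamma=\kappa$.*

*Proof:* Assume that $\gamma=\kappa$. Let $X$ be uniform on a largest code in $\mathbb Z_q^d$, and measure entropy in base $q$. Given $S$, choose a maximal independent subset $I\subseteq S$ and extend it to a basis $J$. Then $H(X_S)=H(X_I)\le|I|$ and
$$\log_q\alpha(q)=H(X_J)\le H(X_I)+\kappa-|I|.$$
Thus $H(X_S)$ tends to $|I|=\operatorname{rk}(S)$ as $q\to\infty$.

Conversely, take random variables approximating $\operatorname{rk}$ within $\eta$ bits. By continuity, we may assume that all probabilities are rational. For a multiple $n$ of their denominators, consider the sequences of $n$ outcomes in which every outcome occurs in its exact proportion. Applying each $X_i$ termwise turns such a sequence into a $d$-tuple of words of length $n$. Let $A$ be the set of these tuples.

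Permutations of the $n$ positions act transitively on every projection $A_S$. Hence $|A_S|$ is a multinomial coefficient of size $2^{nH(X_S)+o(n)}$, and all fibers of $A_{S\cup\{i\}}\to A_S$ have the same size. For large $n$, we thus have $|A|\ge2^{(\kappa-2\eta)n}$ and $|A_{\{i\}}|\le2^{(1+2\eta)n}$. For each dependency, the fibers have at most $2^{4\eta n}$ elements.

Number the elements of each fiber. If there are $F$ dependencies, every tuple of $A$ receives a list of $F$ numbers. The tuples with the most frequent list form a code, after renaming the entries in each coordinate. Therefore,
$$\gamma\ge\frac{\kappa-2\eta-4\eta F}{1+2\eta},$$
and we let $\eta$ tend to zero. ∎

It remains to express $\gamma$ by the order of a net. The passage from large codes to partitions into few codes is standard in index coding [1]. The difficulty is that an observer also needs memory to read the data and to decode them. We add places whose contents must be remembered at the same time as the compressed data, so that this stage dominates the growth.

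**Theorem 12.** *Given a net $G$, a set $C$ with respect to which $G$ is critically observable, and an integer $k$, it is undecidable whether $\operatorname{ord}(G,C)\le k$. This holds in each of the following cases:*

1. *$G$ is fully observed and $C$ is downward closed, given by finitely many tests;*
2. *$G$ has no unobservable transitions and $C$ is a single marking.*

*Proof:* From a matroid, we construct a fully observed net with places $m$, $z_1,\bar z_1,\dots,z_d,\bar z_d$, and $y_1,\dots,y_{2d}$. It passes through modes 1, 2, and 3, and may then enter a query mode.

- In mode 1, one transition adds a token to $m$ and to all $\bar z_j$.
- In mode 2, for each $j$, a transition moves a token from $\bar z_j$ to $z_j$.
- In mode 3, for each $l$, a transition adds a token to $y_l$.
- There is a query mode $q_Z$ for $Z=\{m\}$, for each $Z=\{y_l\}$, and, for each dependency $(S,i)$, for $Z=\{z_j,\bar z_j\mid j\in S\}\cup\{z_i\}$. In mode $q_Z$, each place of $Z$ has a transition that removes one token from it.

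The critical set is given by the tests $(q_Z,Z)$. We claim that the order is $3d+1-\gamma$.

For the lower bound, let $\nu=\lfloor(n-2)/(3d+1)\rfloor$. For all $m,y_1,\dots,y_{2d}\le\nu$ and $z\in\{0,\dots,m\}^d$, an observation of length at most $n$ reaches these values in mode 3. Two such observations with different $(m,y)$ conflict: query a place where they differ and remove the smaller number of tokens.

Two observations with the same $(m,y)$ conflict if their vectors $z,z'$ agree on $S$ and $z_i<z'_i$ for a dependency $(S,i)$. Indeed, enter the corresponding query and remove exactly the tokens that the first marking has in $Z$. The vectors leading to one state thus form a code, and
$$g_O(n)\ge(\nu+1)^{2d}\sum_{m\le\nu}\frac{(m+1)^d}{\alpha(m+1)}=n^{3d+1-\gamma-o(1)}.\tag{2}$$

For the upper bound, note that translates and subsets of codes are codes. If we take more than $d\ln q\cdot q^d/\alpha(q)$ independent random translates of a largest code, the expected number of uncovered vectors is less than one. Hence we can fix, for every $q$, a partition of $\mathbb Z_q^d$ into $q^{d-\gamma+o(1)}$ codes.

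In modes 1 and 2, the observer stores $m$ and $z$, which takes $O(n^{d+1})$ states. On entering mode 3, it replaces $z$ by its class in the partition for $q=m+1$, and it then counts $y$. In a query for $m$ or $y_l$, it keeps only that number.

In the query for $(S,i)$, the observer forgets $y$ and counts the tokens removed from each of the at most $2d$ places of $Z$. Suppose that, for some $j\in S$, fewer than $m$ tokens have been removed from $z_j$ and $\bar z_j$ together. Then the marking is not critical. Otherwise, these places are empty for all $j\in S$, and the counts reveal the original values $z_j$, $j\in S$. Together with the stored class, these values determine the original $z_i$, and hence the verdict. Since $\gamma\le d$, the total number of states is $n^{3d+1-\gamma+o(1)}$.

This proves the claim. By Lemma 11, the order is at most $3d+1-\kappa$ iff the matroid is almost entropic, which settles the first case.

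For the second case, add a padding letter to the alphabet. Let $K_i$ consist of the nonempty words that become firing sequences with verdict $i$ when the padding is erased. Every non-mode place of our net is first only filled and then only emptied. A transition sequence is therefore enabled iff it respects the modes and its final token counts are nonnegative. Hence $K_0$ and $K_1$ are, effectively, blind counter languages.

The observer described above has the same bound on its growth over all words. It suffices to send it to a sink when the modes are violated, when some $z_j$ exceeds $m$, or when a stored number becomes negative. Ignoring the padding and recording the length gives a layered separator of growth $n^{3d+2-\gamma+o(1)}$.

Conversely, the observations used in (2) can be padded to each length between $n$ and $2n$. At each of these lengths, every layered separator needs the number of states given by (2). By Lemma 8, we obtain a net with a single critical marking and order $3d+2-\gamma$. This is at most $3d+2-\kappa$ iff the matroid is almost entropic. ∎

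The bound $k=0$ is decidable for semilinear critical sets. By Theorem 5, the order is zero iff there is a finite-state observer, that is, iff a regular language separates the Petri net languages $f^{-1}(0)$ and $f^{-1}(1)$. The latter is decidable by [15].
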